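\documentclass[11pt,a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\tikzset{play/.style={circle,draw,minimum size=0.6cm,inner sep=0pt},
         term/.style={rectangle,draw,minimum size=0.55cm,inner sep=2pt}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\pour}{pour}
\DeclareMathOperator{\test}{test}
\DeclareMathOperator{\halt}{halt}
\DeclareMathOperator{\shrink}{shrink}

\title{A Short Undecidability Proof for Nash Equilibria\\
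in Terminal-Reward Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ummels and Wojtczak proved that the existence of a Nash equilibrium in
randomised strategies with a constrained payoff is undecidable, and indeed not
recursively enumerable, for turn-based 14-player games whose only nonzero
rewards are on terminal states. We give a short proof of this theorem, which
needs only nine players. We simulate a two-counter machine by pouring water
between four jugs, and we let the expected payoffs of the players record how
the water is shared. Each step of the simulation is then verified by a single
linear equation or by the disjointness of two intervals. For concurrent games
with nine players, the result also holds without the payoff constraint.
\end{abstract}

\section{Introduction}

A game played on a finite graph may have many Nash equilibria, some of which
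are much better for the players than others. It is therefore natural to ask
whether there is an equilibrium whose expected payoff lies between two given
vectors. This decision problem is known as NE. For games with limit-average
objectives and deterministic transitions, Ummels and Wojtczak~\cite{UW11}
showed that NE is decidable if the strategies are required to be pure or
stationary. Their main theorem, which is our subject here, says that NE is
undecidable for arbitrary randomised strategies. This holds already for
\emph{terminal-reward games}, in which all non-terminal states have reward~$0$.

We give a new proof of the following two statements, which appear in
\cite[Section~7]{UW11} with 14 players instead of nine:
\begin{enumerate}
\item NE is not recursively enumerable for turn-based nine-player
terminal-reward games, even if the only constraint is that player~$0$ receives
payoff at least~$0$.
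\item The set of concurrent nine-player terminal-reward games that have a Nash
equilibrium is not recursively enumerable.
\end{enumerate}
Both statements extend to any larger number of players. The only result we use
without proof is the undecidability of the halting problem for two-counter
machines.

The original reduction stores the counters in the probabilities with which
player~$0$ moves inside certain side gadgets. To compare these probabilities
across steps, it needs the gadgets to be entered with known probabilities.
Four players are there to force player~$0$ to toss fair coins, a fifth selects
the transitions of the machine, and a separate lemma shows that they succeed.
The counter updates are then derived from a recurrence and a case analysis
over four kinds of gadget.

Our reduction does without fair coins. The machine is simulated with four jugs
of water and one operation on them: empty a jug into another, \emph{spilling
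half}. In the game, the amount of water spilled is the probability that the
play ends, and the share of each jug in the remaining water is the expected
payoff of one player. The requirement that the first jug ends up empty
determines both the probability of ending and the next payoff vector. As the
counters are stored in ratios, the rate at which the water disappears does not
matter. Thus a plain forward induction shows that every equilibrium satisfying
the constraint follows the machine, and one kind of gadget performs all
counter updates.

\paragraph{Related work.}
The closest work is~\cite{UW11}, from which we keep several devices: an
indifferent player~$0$ who randomises and who loses if anybody quits the game;
pairs of players with opposite interests, whose options to quit fix an
expected payoff; the exponential encoding of counters; the use of a player's
own interest to prevent her from randomising at a zero test; and the passage
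from the first statement above to the second. The simulation by pouring
replaces the rest of their construction.

The reduction in~\cite{UW11} builds on one for turn-based \emph{stochastic}
games, where Ummels and Wojtczak proved undecidability for pure
strategies~\cite{UW09} and, with ten players, for randomised
ones~\cite[Theorem~4.9]{UW11b}. Das et al.~\cite{DKMTW15} lowered the number of
players to five for pure strategies. These proofs rely on probabilistic
transitions. Bouyer, Markey and Stan~\cite{BMS14} proved undecidability for
deterministic terminal-reward games with only three players, and they also
treat the unconstrained problem. The idea of keeping the counters in the
expected payoffs occurs in their work, but their games use simultaneous moves
and hence do not give the theorem for turn-based games. We know of no earlier
proof with fewer than 14 players for games that are both turn-based and
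deterministic.

Among the decidable variants, Hansen and S{\o}lvsten~\cite{HS20} showed that
the problem for stationary strategies in turn-based terminal-reward games is
$\exists\mathbb{R}$-complete. Brice, Henzinger and Thejaswini~\cite{BHT26}
solve an approximate version of NE in exponential time for games that
terminate almost surely under all strategy profiles.

\section{Concurrent Games}

We use the model of~\cite{UW11}. A \emph{concurrent game} has finitely many
players and finitely many states. At each state~$s$, each player~$i$ has a
finite nonempty set of actions and a rational \emph{reward}~$r_i(s)$. The
players choose their actions simultaneously, and these determine the next
state. A play with states $s_0s_1\dots$ gives player~$i$ the \emph{payoff}
$\liminf_{n\to\infty}\frac1n\sum_{m<n}r_i(s_m)$. We write $(\calG,s_0)$ for the
game~$\calG$ with initial state~$s_0$.

A state is \emph{terminal} if it cannot be left. In a \emph{terminal-reward
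game}, all other states have reward~$0$ for everybody. So the payoff of
player~$i$ is $r_i(t)$ if the play reaches the terminal state~$t$, and it
is~$0$ if the play reaches no terminal state. A game is \emph{turn-based} if
each state is \emph{controlled} by one player, in the sense that the others
have only one action there. We present such a game as a directed graph in
which the controlling player picks a successor.

\paragraph{Strategies and expected payoffs.}
A \emph{history} is a finite prefix of a play, including the actions taken,
that ends in a state. A \emph{(randomised) strategy} of a player maps each
history to a probability distribution over her available actions. Given an
initial state, a \emph{strategy profile}~$\bar\sigma$, which consists of one
strategy per player, induces a probability measure on plays; the players
randomise independently. We write $\Pr(h)$ for the probability that the play
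begins with the history~$h$, and call $h$ \emph{consistent} if $\Pr(h)>0$. In
this case, $v_i(h)$ denotes the expected payoff of player~$i$ conditional
on~$h$. In a turn-based game we have
\begin{equation}\label{eq:average}
v_i(h)=\sum_t\bar\sigma(t\mid h)\cdot v_i(ht),
\end{equation}
where $\bar\sigma(t\mid h)$ is the probability of moving to~$t$ after~$h$, and
the sum is over those~$t$ for which this probability is positive.

\section{Nash Equilibria}

A strategy profile is a \emph{Nash equilibrium} of $(\calG,s_0)$ if no player
obtains a higher expected payoff when she alone changes her strategy. The
problem NE takes as input $(\calG,s_0)$ and, for each player~$i$, thresholds
$x_i,y_i\in\mathbb{Q}\cup\{\pm\infty\}$. It asks for a Nash equilibrium in
which the expected payoff of each player~$i$ lies between $x_i$ and~$y_i$.

We need two elementary properties of equilibria.

\begin{lemma}\label{lem:local}
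Consider a Nash equilibrium of a turn-based terminal-reward game and a
consistent history~$h$ that ends in a state~$s$ controlled by player~$i$.
\begin{enumerate}
\item[(a)] If $ht$ is consistent, then $v_i(ht)=v_i(h)$.
\item[(b)] If $t$ is a terminal successor of~$s$, then $r_i(t)\leq v_i(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=v_i(ht)$ in case~(a) and $u=r_i(t)$ in case~(b). If player~$i$ changes
her strategy at~$h$ only, moving to~$t$ with certainty, then her expected
payoff changes by $\Pr(h)\cdot(u-v_i(h))$. Hence $u\leq v_i(h)$. This
proves~(b), and (a) follows by~\eqref{eq:average}.
\end{proof}

The following classical game without an equilibrium (see
\cite{Everett57,AHK07} and \cite[Example~1]{UW11}) is used only for
Corollary~\ref{cor:concurrent}.

\begin{example}\label{ex:none}
The game~$\calH$ has one non-terminal state, where it starts and where players
$A$ and~$B$ each choose $a$ or~$b$. After $(a,a)$ the state is repeated.
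Otherwise the game ends, with reward~$-1$ for~$A$ after $(b,b)$ and reward~$1$
for~$A$ if the actions differ. Player~$B$ receives the opposite reward.

Suppose that $A$ plays~$b$ with probability $\varepsilon>0$ in every round. Then
the game ends almost surely. Since it ends as soon as $B$ plays~$b$, the
outcome $(b,b)$ has probability at most~$\varepsilon$, and $A$ receives at least
$1-2\varepsilon$. So an equilibrium would have to give $1$ to~$A$ and $-1$
to~$B$. But $B$ can do better against any strategy of~$A$. She plays~$a$ until
the first round in which $A$ chooses~$b$ with some probability $p>0$, and
plays~$b$ in that round. This gives her $2p-1>-1$, or $0$ if there is no such
round. Hence $\calH$ has no Nash equilibrium.
\end{example}

\section{Randomised Strategies}

In this section we reduce the non-halting problem for two-counter machines
to~NE. A \emph{two-counter machine}~$\calM$ has counters
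$c_1,c_2\in\mathbb{N}$, both initially~$0$, and finitely many labelled
instructions, one of which is initial. An instruction has one of three forms:
\begin{itemize}
\item increment~$c_j$ and go to~$q$;
\item if $c_j=0$, go to~$q$, and otherwise decrement~$c_j$ and go to~$q'$;
\item halt.
\end{itemize}
It is undecidable whether such a machine halts~\cite{Minsky67}. Since the
halting machines are recursively enumerable, the non-halting ones are not.

\paragraph{Pouring programs.}
We describe the contents of four jugs by a nonzero vector
$w\in\mathbb{R}_{\geq0}^4$. We write $\abs{w}=w_1+\dots+w_4$ and call
$w_j/\abs{w}$ the \emph{share} of jug~$j$. With $e_1,\dots,e_4$ the unit
vectors, let
\[
d_{jk}=2e_j-e_k\quad(j\neq k),\qquad
I_\lo=[0,\tfrac15],\qquad I_\hi=[\tfrac13,1].
\]
A \emph{pouring program} has finitely many \emph{locations}, including an
initial location~$\ell_0$. Each location carries one of the following
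instructions:
\begin{itemize}
\item $\pour(j,k)$, with a successor location~$\ell'$. Replace $w$ by
$w-\frac12w_jd_{jk}$ and go to~$\ell'$. In other words, jug~$j$ is emptied,
half of its water arrives in jug~$k$, and the other half is spilled.
\item $\test(j)$, with successor locations $\ell_\lo$ and~$\ell_\hi$. Go
to~$\ell_\lo$ if the share of jug~$j$ is in~$I_\lo$, and to~$\ell_\hi$ if it is
in~$I_\hi$. In all other cases the program is stuck.
\item $\halt$.
\end{itemize}
The \emph{run} of the program is the sequence
$(\ell_0,w^0),(\ell_1,w^1),\dots$ obtained by starting with
$w^0=(\frac13,\frac13,\frac13,0)$. Let $z^n=w^n/\abs{w^n}$ be the vector of
shares after $n$~steps. If $\ell_n$ carries $\pour(j,k)$, let
$p_n=\frac12z^n_j\leq\frac12$. Since $w^n=\frac12w^n_jd_{jk}+w^{n+1}$ and the
entries of~$d_{jk}$ add up to~$1$, we have
\begin{equation}\label{eq:pour}
\abs{w^{n+1}}=(1-p_n)\abs{w^n}
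\qquad\text{and}\qquad
z^n=p_nd_{jk}+(1-p_n)z^{n+1}.
\end{equation}

\begin{lemma}\label{lem:program}
From a two-counter machine~$\calM$ one can compute a pouring program~$\calP$
with the following properties. If $\calM$ halts, then the run of~$\calP$
reaches $\halt$. Otherwise, the run is infinite and $w^n\to0$.
\end{lemma}

\begin{proof}
For $j\leq3$, let $\shrink(j)$ stand for $\pour(j,4)$ followed by $\pour(4,j)$.
If jug~$4$ is empty, the net effect is to divide~$w_j$ by~$4$. We represent the
counter values $c_1,c_2$ by any positive multiple of
\[(4^{-c_1},\,4^{-c_2},\,1,\,0).\]
For $j\in\{1,2\}$, the operation $\shrink(j)$ then increments~$c_j$, and
shrinking the other two of the jugs $1,2,3$ decrements it. If $c_j=0$, then
jug~$j$ is a fullest one among three nonempty jugs, so its share is at
least~$\frac13$. If $c_j>0$, then jug~$3$ holds at least four times as much as
jug~$j$, whose share is thus at most~$\frac15$. Hence $\test(j)$ performs the
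zero test and is never stuck.

We obtain~$\calP$ by translating each instruction of~$\calM$ in this way and
putting $\shrink(1)$, $\shrink(2)$, $\shrink(3)$ in front of it. This prefix
preserves the counter values and divides $\abs{w}$ by~$4$. As $\abs{w}$ never
increases, it tends to~$0$ if $\calM$ does not halt.
\end{proof}

\paragraph{The game.}
We turn~$\calP$ into a turn-based terminal-reward game~$\calG$ with the nine
players $0$, $A_1,\dots,A_4$ and $B_1,\dots,B_4$; see Figure~\ref{fig:game}.

A \emph{check} $C(j,[\alpha,\beta])$ is a sequence of two states, at each of
which the controlling player may continue or \emph{quit} to a terminal state.
The first is controlled by~$B_j$, who receives~$-\beta$ if she quits. The
second is controlled by~$A_j$, who receives~$\alpha$ if she quits. When a
player quits, all other players receive~$-1$. Each check mentioned below is a
fresh copy.

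Every location~$\ell$ of~$\calP$ is a state of~$\calG$.
\begin{itemize}
\item If $\ell$ carries $\pour(j,k)$, it is controlled by player~$0$. She may
enter a check $C(j,[0,0])$ that leads to~$\ell'$, or \emph{spill} by moving to
the terminal state~$t_{jk}$. At~$t_{jk}$, the reward vector of $A_1,\dots,A_4$
is~$d_{jk}$, that of $B_1,\dots,B_4$ is~$-d_{jk}$, and player~$0$ receives~$0$.
\item If $\ell$ carries $\test(j)$, it is controlled by~$A_j$. She chooses
between a check $C(j,I_\lo)$ that leads to~$\ell_\lo$ and a check $C(j,I_\hi)$
that leads to~$\ell_\hi$.
\item If $\ell$ carries $\halt$, it is terminal, with reward~$-1$ for
everybody.
\end{itemize}
From the initial state~$s_0$, the four checks $C(j,[w^0_j,w^0_j])$,
$j=1,\dots,4$, lead one after the other to~$\ell_0$.

\begin{figure}
\centering
\begin{tikzpicture}[x=1.2cm,y=1.15cm,->,>=stealth,font=\small]
\begin{scope}
\node[anchor=west] at (-0.8,1.3) {$C(j,[\alpha,\beta])$:};
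\node[play,label=above:{$B_j$}] (b) at (0,0) {};
\node[play,label=above:{$A_j$}] (a) at (1.3,0) {};
\node[term,fill=black!20,label=below:{$B_j\colon{-\beta}$}] (qb) at (0,-1) {};
\node[term,fill=black!20,label=below:{$A_j\colon\alpha$}] (qa) at (1.3,-1) {};
\draw (-0.7,0) -- (b);
\draw (b) -- (a);
\draw (a) -- (2,0);
\draw (b) -- (qb);
\draw (a) -- (qa);
\end{scope}
\begin{scope}[xshift=4.1cm]
\node[anchor=west] at (-0.8,1.3) {$\pour(j,k)$:};
\node[play,label=above:{$0$}] (p) at (0,0) {$\ell$};
\node[term] (t) at (0,-1) {$t_{jk}$};
\node (c) at (1.5,0) {$C(j,[0,0])$};
\node (n) at (2.9,0) {$\ell'$};
\draw (-0.7,0) -- (p);
\draw (p) -- (t);
\draw (p) -- (c);
\draw (c) -- (n);
\end{scope}
\begin{scope}[xshift=9.4cm]
\node[anchor=west] at (-0.8,1.3) {$\test(j)$:};
\node[play,label=above:{$A_j$}] (q) at (0,0) {$\ell$};
\node (ch) at (1.5,0) {$C(j,I_\hi)$};
\node (cl) at (1.5,-1) {$C(j,I_\lo)$};
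\node (nh) at (2.9,0) {$\ell_\hi$};
\node (nl) at (2.9,-1) {$\ell_\lo$};
\draw (-0.7,0) -- (q);
\draw (q) -- (ch);
\draw (q) -- (cl.west);
\draw (ch) -- (nh);
\draw (cl) -- (nl);
\end{scope}
\end{tikzpicture}
\caption{Simulating a pouring program. Circles are labelled with the player
who controls them, and squares are terminal. A grey square gives reward~$-1$
to every player not named below it.}
\label{fig:game}
\end{figure}

Player~$0$ receives~$-1$ if somebody quits or $\halt$ is reached. On every
other play, terminating or not, she receives~$0$, and the payoff of~$B_j$ is
the negative of the payoff of~$A_j$. For a consistent history~$h$, we
abbreviate $v_{A_j}(h)$ to~$v_j(h)$ and put $v(h)=(v_1(h),\dots,v_4(h))$. In the
next two proofs, this vector turns out to be the vector of shares.

\begin{lemma}\label{lem:sound}
If $(\calG,s_0)$ has a Nash equilibrium with expected payoff at least~$0$ for
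player~$0$, then the run of~$\calP$ does not reach $\halt$.
\end{lemma}

\begin{proof}
In such an equilibrium, almost surely nobody quits and $\halt$ is not reached.
In particular, $v_{B_j}(h)=-v_j(h)$ for all consistent~$h$. Applying
Lemma~\ref{lem:local}(b) to the two states of a check, we obtain:
\begin{itemize}
\item[($*$)] If a consistent history~$h$ ends at the start of a check $C(j,I)$,
then the play passes through the check with certainty, $v$~does not change on
the way, and $v_j(h)\in I$.
\end{itemize}
We show by induction that for each configuration $(\ell_n,w^n)$ of the run
there is a consistent history~$h_n$ that ends in~$\ell_n$ and satisfies
$v(h_n)=z^n$. This proves the lemma, because no consistent history reaches
$\halt$. For $n=0$, apply~($*$) to the four initial checks. Now suppose that we
have~$h_n$ and that the run takes a further step.

Let $\ell_n$ carry $\pour(j,k)$, and let $p$ be the probability that player~$0$
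spills after~$h_n$. Then $p<1$, for otherwise $z^n=d_{jk}$ would have a
negative entry. So the history~$h_{n+1}$ that continues through the check
to~$\ell_{n+1}$ is consistent. By \eqref{eq:average} and~($*$),
\[z^n=p\,d_{jk}+(1-p)\,v(h_{n+1})\qquad\text{and}\qquad v_j(h_{n+1})=0.\]
The $j$th coordinate reads $z^n_j=2p$, so $p=p_n$. Comparing
with~\eqref{eq:pour} gives $v(h_{n+1})=z^{n+1}$.

Let $\ell_n$ carry $\test(j)$. If $A_j$ enters the check $C(j,I)$ with positive
probability after~$h_n$, then by Lemma~\ref{lem:local}(a) her expected payoff
there is still~$z^n_j$, and so $z^n_j\in I$ by~($*$). Since $I_\lo$ and $I_\hi$
are disjoint, she takes the same branch as the run with probability~$1$. This
leads to a consistent history~$h_{n+1}$ that ends in~$\ell_{n+1}$, with
$v(h_{n+1})=v(h_n)=z^n=z^{n+1}$.
\end{proof}

\begin{lemma}\label{lem:complete}
If the run of~$\calP$ is infinite and $w^n\to0$, then $(\calG,s_0)$ has a Nash
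equilibrium with expected payoff~$0$ for player~$0$.
\end{lemma}

\begin{proof}
Let $\rho$ be the infinite path from~$s_0$ that follows the run, and let $h_n$
be its prefix up to the state~$\ell_n$ reached after $n$~steps of the run. We
define a strategy profile as follows. Along~$\rho$, all players follow~$\rho$,
except that player~$0$ spills with probability~$p_n$ after~$h_n$ whenever
$\ell_n$ carries a pour instruction. Once the play has left~$\rho$, everybody
quits at the first opportunity; the remaining choices are arbitrary.
Player~$0$ receives~$0$, which is the most she can get, and again
$v_{B_j}=-v_j$.

By~\eqref{eq:pour}, we have $\Pr(h_m)=\abs{w^m}>0$ for all~$m$. If $\ell_m$
carries $\pour(j,k)$, then the play that spills right after~$h_m$ has
probability~$\frac12w^m_j$. It contributes $\frac12w^m_jd_{jk}=w^m-w^{m+1}$ to
the expected payoffs of $A_1,\dots,A_4$. If $\ell_m$ carries a test, then
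$w^m-w^{m+1}=0$. Hence
\[\abs{w^n}\cdot v(h_n)=\sum_{m\geq n}(w^m-w^{m+1})=w^n,\]
that is, $v(h_n)=z^n$. Inside a check on~$\rho$, the vector~$v$ is the same as
at the next location. Therefore $v_j\in I$ inside every check $C(j,I)$
on~$\rho$: at the start because $z^0=w^0$, after $\pour(j,k)$ because jug~$j$
is empty, and after $\test(j)$ because $\rho$ takes the branch of the run.

Suppose that a player $i\neq0$ leaves~$\rho$ after a prefix~$h$. Then she
receives a payoff $u\leq v_i(h)$. Indeed, if she quits a check
$C(j,[\alpha,\beta])$, this is what $\alpha\leq v_j(h)\leq\beta$ says.
Otherwise, $i=A_j$ takes the wrong branch at a test, $B_j$~quits at once, and
$u=-1<0\leq v_j(h)$.

Finally, consider an arbitrary strategy of player~$i$. Her random choices
along~$\rho$ are independent of those of player~$0$, so we may draw them all in
advance. For each outcome of this draw, either she never leaves~$\rho$ and her
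expected payoff is unchanged, or there is a first prefix~$h$ at which she
would leave, and her expected payoff changes by
$\Pr(h)\cdot(u-v_i(h))\leq0$. Thus no deviation is profitable.
\end{proof}

The three lemmas combine to give the main theorem.

\begin{theorem}\label{thm:main}
NE is not recursively enumerable, even for turn-based nine-player
terminal-reward games with the sole constraint that player~$0$ receives
expected payoff at least~$0$. The same holds for every larger number of
players.
\end{theorem}

\begin{proof}
The game $(\calG,s_0)$ is computable from~$\calM$. By Lemmas
\ref{lem:program}, \ref{lem:sound} and~\ref{lem:complete}, it has an
equilibrium that satisfies the constraint if and only if $\calM$ does not
halt. For more players, and in particular for 14, add players who control no
state and whose rewards are all~$0$.
\end{proof}

As in~\cite{UW11}, one concurrent state suffices to remove the constraint.

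\begin{corollary}\label{cor:concurrent}
The set of concurrent nine-player terminal-reward games with a given initial
state that have a Nash equilibrium is not recursively enumerable. The same
holds for every larger number of players.
\end{corollary}

\begin{proof}
Let $\calG'$ start in a new state at which player~$0$ chooses between
$(\calG,s_0)$ and the game~$\calH$ of Example~\ref{ex:none}. The latter is
played by $A_1$ and~$B_1$; the other players have a single action and
reward~$0$ there. We show that $\calG'$ has an equilibrium if and only if
$(\calG,s_0)$ has one in which player~$0$ receives at least~$0$.

An equilibrium of~$\calG'$ induces an equilibrium in each of the two subgames
that it enters with positive probability. So it does not enter~$\calH$, and it
induces an equilibrium of $(\calG,s_0)$. Player~$0$ receives at least~$0$ in
this equilibrium, since she could secure~$0$ by moving to~$\calH$. Conversely,
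given such an equilibrium of $(\calG,s_0)$, let player~$0$ move to~$s_0$, and
extend the strategies arbitrarily to~$\calH$. Player~$0$ cannot get more
than~$0$, and no other player can make the play enter~$\calH$, so this is an
equilibrium of~$\calG'$.
\end{proof}

\section{Conclusion}

We have proved the undecidability of NE for turn-based terminal-reward games
by reading a vector of expected payoffs as the shares of four jugs. Apart from
player~$0$, the reduction uses two players per jug, one to bound its share
from below and one to bound it from above. We do not know the least number of
players for which NE is undecidable in turn-based games with deterministic
transitions.

\end{document}
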